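# A Short Convergence Proof for Decentralized Policy Gradient Descent Ascent in Safe Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorem for *Safe Dec-PG* (Lu et al. 2021), a decentralized primal-dual policy gradient method. That theorem bounds the expected squared optimality gap after $N$ iterations by $O(\log N/\sqrt N)+O(\sigma_g^2)$, where $\sigma_g^2$ is the variance of the constraint estimates. We give a short, self-contained proof of this bound under the same assumptions and stepsize orders, with one change: the gap is evaluated at a running average of the Lagrange multipliers. Some change is unavoidable, because a two-action example shows that the published statement, which uses the current multipliers, is false. We also prove the published statement without averaging when gradients are exact or batches are large.

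## Introduction

In safe multi-agent reinforcement learning (RL), a team maximizes its average return while each agent enforces its own long-term constraints. Dualizing the constraints gives a min-max problem that is non-convex in the policy and linear in the multipliers. Without a central controller, a convergence proof must also account for disagreement among the agents.

### Background of Safe Dec-PG

Lu et al. (2021) combine policy gradient (PG) descent, gradient tracking (Di Lorenzo and Scutari 2016), and projected dual ascent with a vanishing quadratic perturbation. They describe their proof as a potential-function argument that relies on the curvature of this perturbation. It appears in supplemental material that we could not consult, and we know of no other proof.

### Related Work

The closest analyses are those of centralized, deterministic perturbed descent ascent (Lu et al. 2020; Xu et al. 2023; Li et al. 2026). They exploit strong concavity and take the primal stepsize of the order of the *square* of the perturbation, whereas Safe Dec-PG takes both of order $1/\sqrt r$. Zhang et al. (2026) obtain better stochastic complexity with a different, centralized algorithm and a more elaborate potential.

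Several of our ingredients are known. The ascent estimate starts from the projection inequality of online gradient methods (Zinkevich 2003). Lin, Jin, and Jordan (2020) analyze ascent against a slowly changing objective. Moving averages of primal iterates occur in smoothed descent ascent (Zhang et al. 2020), and together with discounted regret in (Ahn and Cutkosky 2024). Averaging multipliers is classical for convex-concave problems (Nedić and Ozdaglar 2009), and their oscillation is well documented in safe RL (Stooke, Achiam, and Abbeel 2020). The consensus estimate is standard.

### Main Contributions

We do not prove the published theorem verbatim, since it does not hold. Table 1 summarizes what we prove.

| Multipliers in the gap | Trajectories per iteration | Published bound |
|---|---|---|
| averaged | any $K$ | holds (Theorem 1) |
| current | $K\ge N^2$, or exact gradients | holds for a large enough perturbation (Theorem 2) |
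| current | $K=\lceil\sqrt N\rceil$ | fails (Proposition 1) |

Table 1: Status of the bound $O(\log N/\sqrt N)+O(\sigma_g^2)$.

- (Simplicity) The core of the proof of Theorem 1 is the sum of one ascent inequality and one descent inequality. Network error, truncation bias and the perturbation are all discarded at the start as $O(1/\sqrt r)$ errors. No strong concavity, Moreau envelope or coupled potential is used.
- (Strength) Theorem 1 keeps the policy iterates, rate, noise floor and batch size of the original. It puts no smallness condition on the stepsize constants.
- (Correction) The counterexample works for every fixed choice of these constants.

All proofs are in the supplemental material after the references.

## Safe Multi-Agent RL over a Network

Agent $i\in\{1,\dots,n\}$ has a reward $R_i$, a vector of costs $C_i$ and thresholds $\mathbf c_i$. For a joint policy $\pi_\theta$ with $\theta\in\mathbb R^d$ and a discount factor $\gamma\in(0,1)$, let

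$$J_i^R(\theta)=-\mathbb E\sum_{t\ge0}\gamma^tR_i(s^t,a^t),\qquad g_i(\theta)=\mathbf c_i-\mathbb E\sum_{t\ge0}\gamma^tC_i(s^t,a^t).$$

The team minimizes $\frac1n\sum_iJ_i^R$ subject to $g_i\le0$ for all $i$. The local Lagrangians are

$$f_i(\theta,\lambda_i)=J_i^R(\theta)+\langle g_i(\theta),\lambda_i\rangle,\qquad\lambda_i\in\Lambda .$$

Throughout, $\nabla$ is the gradient in the policy parameter.

## The Safe Dec-PG Algorithm

Agent $i$ holds a copy $\theta_i^r$ of the parameter and mixes with its neighbors through a matrix $W$. Starting from $\vartheta_i^0=v_i^0=0$ and $\lambda_i^0=0$, it iterates

$$\begin{aligned}
\theta_i^{r+1}&=\textstyle\sum_jW_{ij}\theta_j^r-\beta_r\vartheta_i^r,\\
\vartheta_i^{r+1}&=\textstyle\sum_jW_{ij}\vartheta_j^r+v_i^{r+1}-v_i^r,\\
\lambda_i^{r+1}&=\mathcal P_\Lambda\big((1-\rho\gamma_r)\lambda_i^r+\rho\,\hat g_i^{r+1}\big).
\end{aligned}\tag{1}$$

For $r\ge1$, $v_i^r$ is the PG estimate of $\nabla f_i(\theta_i^r,\lambda_i^{r-1})$ and $\hat g_i^r$ is the Monte Carlo estimate of $g_i(\theta_i^r)$. Each uses $K$ fresh trajectories truncated at horizon $T$, and the two may share trajectories. As in the source, the untruncated estimates are taken to be unbiased.

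The tracking step subtracts the stored estimate $v_i^r$, as is standard. Equation (11) of the source instead subtracts an estimate at $(\theta_i^r,\lambda_i^r)$. We treat this as a misprint: with one agent, exact gradients and $\vartheta^0=0$, that recursion never moves $\theta$.

## Performance Analysis of Safe Dec-PG

### Assumptions

These are the assumptions of Lu et al. (2021), with bounds on rewards and eigenvalues read in absolute value. Their Slater condition is not needed.

**Assumption 1.** *Each $\nabla f_i(\cdot,\lambda_i)$ with $\lambda_i\in\Lambda$ is $L$-Lipschitz, and each $g_i$ is $L'$-Lipschitz.*

**Assumption 2.** *$W$ is doubly stochastic, and its second largest eigenvalue modulus is less than one. Thus $\|W^k-\frac1n\mathbf{11}^\top\|=O(\eta^k)$ for some $\eta\in(0,1)$.*

**Assumption 3.** *The rewards, the costs and the score $\nabla\log\pi_\theta$ are bounded.*

**Assumption 4.** *$\Lambda=\{\lambda\ge0:\|\lambda\|\le\sigma_\lambda\}$.*

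Consequently $f_i,\nabla f_i,g_i$ and all their estimates are bounded. The truncation bias is $O(\sum_{t>T}(t+1)\gamma^t)$, which is $O(1/N)$ once $T\ge c_\gamma\log N$ for a suitable $c_\gamma$. Let $\sigma_g^2$ bound the conditional variance of each $\hat g_i^r$. One may take $\sigma_g^2=O(1/K)$.

### Convergence Rate

With $x=\frac1n\sum_i\theta_i$, the optimality gap of the source is

$$\mathcal G(\theta,\lambda)=\Big\|\frac1n\sum_i\nabla f_i(\theta_i,\lambda_i)\Big\|+\frac1n\sum_i\big\|\lambda_i-\mathcal P_\Lambda(\lambda_i+g_i(\theta_i))\big\|+\frac1n\sum_i\|\theta_i-x\|.$$

Put $\varepsilon_r=1/\sqrt{r+1}$ and fix any $\rho,b_1,b_2>0$. The parameters satisfy

$$T\ge c_\gamma\log N,\qquad 0\le\gamma_r\le b_2\varepsilon_r,\qquad b_1\varepsilon_r\le\beta_r\le b_2\varepsilon_r,\qquad\beta_{r+1}\le\beta_r.\tag{2}$$

Fix $\mu\ge2+L+2\rho L'^2$ and let $\alpha_r=\min\{1,\mu\beta_r\}$. The *running average* of any sequence $z_0,z_1,\dots$ is

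$$\bar z_1=z_0,\qquad\bar z_{r+1}=(1-\alpha_r)\bar z_r+\alpha_rz_r.\tag{3}$$

Each agent can compute $\bar\lambda_i^r$ locally, and it is never fed back into (1). Below, $N\ge2$ and $r'$ is an independent uniform index in $\{1,\dots,N\}$.

**Theorem 1.** *Under Assumptions 1–4 and (2),*

$$\mathbb E\,\mathcal G^2(\theta^{r'},\bar\lambda^{r'})\le O\Big(\frac{\log N}{\sqrt N}\Big)+O(\sigma_g^2).\tag{4}$$

**Corollary 1.** *If also $K\ge\sqrt N$, the left side of (4) is $O(\log N/\sqrt N)$.*

*Remark 1.* The hidden constants do not depend on $N$, $K$, $T$ or $\sigma_g$. They depend on the network only through the mixing bound and the initial disagreement. The published theorem is (4) with $\lambda^{r'}$ in place of $\bar\lambda^{r'}$, and its constants must likewise be independent of $K$. Otherwise its own corollary would not follow, and for $\sigma_g>0$ it would say only that $\mathcal G$ is bounded.

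Averaging can be dropped when the estimates are accurate enough.

**Theorem 2.** *Let Assumptions 1–4 hold, let $\beta_r=b_1\varepsilon_r$, and let $\gamma_r=\kappa\beta_r$ for a sufficiently large constant $\kappa$. If all $v_i^r$ and $\hat g_i^r$ with $r\ge1$ have mean squared error at most $\nu^2$, then*

$$\mathbb E\,\mathcal G^2(\theta^{r'},\lambda^{r'})=O\Big(\frac{\log N}{\sqrt N}+N^{3/2}\nu^2\Big).$$

*In particular, the published bound holds for exact gradients, and for $K\ge N^2$ with $T\ge c_\gamma\log N$.*

## A Two-Action Example

**Problem setting.** A single agent chooses $a\in\{0,1\}$, receives reward $-a$ and cost $a$, and enters an absorbing state with zero reward and cost. It plays $a=1$ with probability $p(\theta)=1/(1+e^{-\theta})$. Take $\mathbf c=\frac12$, $\Lambda=[0,2]$ and $\theta^0=0$. Then

$$g(\theta)=\tfrac12-p(\theta),\qquad\nabla f(\theta,\lambda)=(1-\lambda)p'(\theta).$$

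Assumptions 1–4 and the Slater condition hold. Both estimates are unbiased and have variance at most $1/(4K)$.

**Proposition 1.** *In this example, for any fixed $\rho,b_1,b_2$, any parameters satisfying (2), and $K=\lceil\sqrt N\rceil$,*

$$\mathbb E\,\mathcal G^2(\theta^{r'},\lambda^{r'})=\Omega(N^{-3/8}).$$

Theorem 1 and Corollary 1 of Lu et al. (2021) would give $O(\log N/\sqrt N)$ here. They fail because, with a constant dual stepsize, noise accumulates in the multiplier faster than the policy can respond.

## Concluding Remarks

The policies produced by Safe Dec-PG approach stationarity at the rate announced by Lu et al. (2021), with averaged multipliers as the certificate. The dual perturbation plays no role in that proof and may be zero. We have not determined the smallest batch size for which the current multipliers achieve the same rate.

## Supplemental Material

### Notation and Preliminaries

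Vectors stacked over the agents carry the inner product $\frac1n\sum_i\langle z_i,z_i'\rangle$. Let $Y=\Lambda^n$, with projection $\mathcal P$, and put

$$x_r=\frac1n\sum_i\theta_i^r,\qquad y_r=(\lambda_i^r)_i,\qquad y_{-1}=y_0,\qquad\Delta_r=y_r-y_{r-1}.$$

Let $g=(g_i)_i$ and $f(x,\lambda)=\frac1n\sum_if_i(x,\lambda_i)$. Then $f(x,\cdot)$ is affine with slope $g(x)$. The gradient $\nabla f(x,y)$ is $L$-Lipschitz in $x$, and affine and $L'$-Lipschitz in $y$. The letters $c,C$ denote positive constants that may change from line to line.

The first lemma removes the network.

**Lemma 1.** *There are bounded martingale differences $\zeta_r,\xi_r$, with mean zero given the past (which includes $x_r$ and $y_{r-1}$) and $\mathbb E\|\xi_r\|^2\le\sigma_g^2$, such that for $0\le r\le N$,*

$$x_{r+1}=x_r-\frac{\alpha_r}{\mu}d_r,\qquad d_r=\nabla f(x_r,y_{r-1})+\zeta_r+O(\varepsilon_r),\tag{5}$$

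$$y_r=\mathcal P\big(y_{r-1}+\rho[g(x_r)+\xi_r+O(\varepsilon_r)]\big),\tag{6}$$

*where $d_0,\zeta_0,\xi_0$ vanish. Moreover, for all $y\in Y$,*

$$\mathcal G(\theta^r,y)\le\|\nabla f(x_r,y)\|+\|y-\mathcal P(y+g(x_r))\|+O(\varepsilon_r).\tag{7}$$

*Proof.* Let $\Pi$ subtract the network mean from a stacked vector. Unrolling (1) gives

$$\|\Pi\vartheta^r\|\le C\sum_{s<r}\eta^{r-s}\|v^{s+1}-v^s\|,\qquad\|\Pi\theta^r\|\le C\eta^r+C\sum_{s<r}\eta^{r-s}\beta_s\|\Pi\vartheta^s\|.\tag{8}$$

The estimates are bounded, so $\Pi\vartheta^r$ is bounded. Since $\varepsilon_s\le\varepsilon_r\sqrt{1+r-s}$, it follows that $\|\Pi\theta^r\|=O(\varepsilon_r)$. Replacing every $\theta_i^r$ by $x_r$ therefore costs $O(\varepsilon_r)$, which proves (7).

By induction, $\vartheta^r$ and $v^r$ have the same network mean $m_r$, so $x_{r+1}=x_r-\beta_rm_r$. Let $\zeta_r$ and $\xi_r$ be $m_r$ and $\hat g^r$ minus their conditional means, and let $d_r=(\mu\beta_r/\alpha_r)m_r$. This factor is bounded, and equals $1$ beyond a fixed index. The truncation bias and the term $\gamma_{r-1}y_{r-1}$ are $O(\varepsilon_r)$. This gives (5) and (6) for $r\ge1$. At $r=0$ they hold because $\varepsilon_0=1$. ∎

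For scalar random sequences, write $A_r\preceq B_r$ if

$$\sum_{r=1}^N\alpha_r\,\mathbb E[A_r-B_r]\le C\big(\log N+\sigma_g^2\sqrt N\big).$$

Such relations can be added, chained and multiplied by positive constants. Call $A_r$ *negligible* if $A_r\preceq0$ and $-A_r\preceq0$. Since $\alpha_r\ge c/\sqrt N$, **Theorem 1 follows once $\mathcal G^2(\theta^r,\bar y_r)\preceq0$.**

**Lemma 2.** *The following are negligible:*

*(a) terms of mean zero, terms of size $O(\varepsilon_r)$, and $\|\xi_r\|^2$;*

*(b) $(V_{r+1}-V_r)/\alpha_r$, $\;V_r-\bar V_r$ and $V_r-V_{r-1}$, for any bounded sequence $V$;*

*(c) $\bar\varepsilon_r$, $\|\bar\zeta_r\|^2$, $\|\bar\xi_r\|$ and $\|\bar\Delta_r\|$.*

*Proof.* (a) Use $\sum\alpha_r\varepsilon_r=O(\log N)$ and $\sum\alpha_r=O(\sqrt N)$.

(b) The first weighted sum telescopes. The second expression is the first applied to $\bar V$. For the third, sum by parts, using that $\alpha_r$ is nonincreasing.

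(c) The claim for $\bar\varepsilon_r$ follows from (a) and (b). For the others, note that if $q_r\ge0$ and $q_{r+1}\le(1-\alpha_r)q_r+e_r$, then $\sum\alpha_rq_r\le q_1+\sum e_r$.

By orthogonality of martingale differences, this applies to $q_r=\mathbb E\|\bar\zeta_r\|^2$ with $e_r=C\alpha_r^2$, which gives $O(\log N)$. It also applies to $q_r=\mathbb E\|\bar\xi_r\|^2$ with $q_1=0$ and $e_r=\sigma_g^2\alpha_r^2$. Cauchy–Schwarz then gives

$$\sum\alpha_r\mathbb E\|\bar\xi_r\|\le C\big(\sigma_g^2\sqrt N\log N\big)^{1/2}\le C\big(\log N+\sigma_g^2\sqrt N\big).$$

Finally, $\psi_r=\bar\Delta_r-\alpha_ry_{r-1}$ satisfies

$$\psi_{r+1}=(1-\alpha_r)\psi_r-\alpha_r^2y_{r-1}+(\alpha_r-\alpha_{r+1})y_r.$$

Taking $q_r=\|\psi_r\|$ gives $\sum\alpha_r\|\bar\Delta_r\|=O(\log N)$. ∎

### The Key Inequality

Write (3) as a convex combination $\bar z_r=\sum_{s<r}w_{rs}z_s$. Define the averaged Lagrangian, its maximum, and the mean squared distance to past iterates:

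$$F_r(y)=\sum_{s<r}w_{rs}f(x_s,y),\qquad F_r^*=\max_{y\in Y}F_r(y),\qquad S_r=\sum_{s<r}w_{rs}\|x_r-x_s\|^2.$$

Induction from (5), and Jensen's inequality, give

$$\mu(\bar x_r-x_r)=\bar d_r,\qquad\|\bar x_r-x_r\|^2\le S_r.\tag{9}$$

In particular, $\bar x_r-x_r$ is bounded. Averaging the smoothness inequality at $x_r$ gives, for $y\in Y$,

$$\big|F_r(y)-f(x_r,y)-\langle\nabla f(x_r,y),\bar x_r-x_r\rangle\big|\le\tfrac L2S_r.\tag{10}$$

**Lemma 3.** *$S_r\preceq0$ and $F_r^*-F_r(y_r)\preceq0$.*

*Proof. Ascent.* Let $h_r=\Delta_r/\rho-\xi_r$. The optimality condition of the projection (6) says that $\langle g(x_r),y-y_r\rangle\le\langle h_r,y-y_r\rangle+C\varepsilon_r$ for all $y\in Y$. Equivalently,

$$f(x_r,y)\le u_r+\langle h_r,y\rangle,\qquad u_r:=f(x_r,y_r)-\langle h_r,y_r\rangle+C\varepsilon_r.$$

Take running averages and maximize over $y$. Since $u_r$ is bounded, Lemma 2 gives

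$$F_r^*\le\bar u_r+\sigma_\lambda\|\bar h_r\|\preceq u_r.$$

Now expand

$$-\langle h_r,y_r\rangle=\frac{\|y_{r-1}\|^2-\|y_r\|^2}{2\rho}+\langle\xi_r,y_{r-1}\rangle+\langle\xi_r,\Delta_r\rangle-\frac{\|\Delta_r\|^2}{2\rho}.$$

The first two terms are negligible, and the third is at most $\rho\|\xi_r\|^2+\|\Delta_r\|^2/(4\rho)$. Hence

$$F_r^*\preceq f(x_r,y_r)-\frac{\|\Delta_r\|^2}{4\rho}.\tag{11}$$

*Descent.* Expanding the squares in $S_{r+1}$ by (5),

$$S_{r+1}=(1-\alpha_r)\Big(S_r+\frac{2\alpha_r}{\mu}\langle d_r,\bar x_r-x_r\rangle\Big)+\frac{\alpha_r^2}{\mu^2}\|d_r\|^2.$$

Sum over $r$. We have $S_1=0\le S_{N+1}$, and the terms containing $\alpha_r^2$ total $O(\log N)$. Thus $\frac\mu2S_r\preceq\langle d_r,\bar x_r-x_r\rangle$. The term $\langle\zeta_r,\bar x_r-x_r\rangle$ has mean zero, so (5), (9) and (10) give

$$\begin{aligned}
\frac\mu2S_r&\preceq\langle\nabla f(x_r,y_r),\bar x_r-x_r\rangle+L'\|\Delta_r\|\sqrt{S_r}\\
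&\le F_r(y_r)-f(x_r,y_r)+\Big(\frac L2+\rho L'^2\Big)S_r+\frac{\|\Delta_r\|^2}{4\rho}.
\end{aligned}\tag{12}$$

Add (11) and (12). By the choice of $\mu$,

$$S_r+\big[F_r^*-F_r(y_r)\big]\preceq0,$$

and both summands are nonnegative. ∎

### Proof of Theorem 1

We bound the first two terms of (7) at $y=\bar y_r$.

*Gradient term.* Average the formula for $d_s$ in (5) with weights $w_{rs}$. Replacing each $x_s$ by $x_r$ costs at most $L\sqrt{S_r}$. The average of $y_{s-1}$ is $\bar y_r-\bar\Delta_r$, and $\nabla f$ is affine in $y$. Also $\|\bar d_r\|\le\mu\sqrt{S_r}$ by (9). Therefore

$$\|\nabla f(x_r,\bar y_r)\|\le(\mu+L)\sqrt{S_r}+L'\|\bar\Delta_r\|+\|\bar\zeta_r\|+C\bar\varepsilon_r.$$

Square this. Since $\bar\Delta_r$ and $\bar\varepsilon_r$ are bounded, Lemmas 2 and 3 give

$$\|\nabla f(x_r,\bar y_r)\|^2\preceq0.\tag{13}$$

*Multiplier term.* The sequence $V_r=F_r(\bar y_r)$ is bounded. Both the affine function $F_r$ and its argument $\bar y_r$ obey (3), so

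$$\frac{V_{r+1}-V_r}{\alpha_r}=F_r(y_r)+f(x_r,\bar y_r)-2V_r+O(\alpha_r).$$

The left side is negligible. By (9), (10), (13) and Lemma 3,

$$F_r(y_r)-V_r\preceq V_r-f(x_r,\bar y_r)\le\tfrac12\|\nabla f(x_r,\bar y_r)\|^2+\tfrac{1+L}2S_r\preceq0.$$

With Lemma 3, this gives $F_r^*-F_r(\bar y_r)\preceq0$.

The slope of $F_r$ is $\bar g_r=\sum_{s<r}w_{rs}g(x_s)$. For $y^+=\mathcal P(\bar y_r+\bar g_r)$, the projection inequality yields

$$\|y^+-\bar y_r\|^2\le\langle\bar g_r,y^+-\bar y_r\rangle\le F_r^*-F_r(\bar y_r)\preceq0.$$

Since $\|g(x_r)-\bar g_r\|\le L'\sqrt{S_r}$ and $\mathcal P$ is nonexpansive, $\|\bar y_r-\mathcal P(\bar y_r+g(x_r))\|^2\preceq0$. Together with (7) and (13), this gives $\mathcal G^2(\theta^r,\bar y_r)\preceq0$. ∎

Corollary 1 follows from $\sigma_g^2=O(1/K)$. The main proof ends here. The remaining subsections concern the current multipliers.

### Proof of Theorem 2

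Step 2 uses consecutive dual optimality conditions, in the manner of Lu et al. (2020). Step 3 is a discrete form of the classical squared-velocity Lyapunov argument for primal-dual dynamics (see Feijer and Paganini 2010).

Here $C$ and $O(\cdot)$ are independent of $\kappa$, while $O_\kappa(\cdot)$ may depend on it. From the proof of Lemma 1 we use (7), (8), $\|\Pi\theta^r\|=O(\beta_r)$ and $x_{r+1}=x_r-\beta_rm_r$. None of these depends on $\kappa$ or $T$.

Let $e_r$ be the sum of the norms of the errors in $v^r$ and $\hat g^r$, and let $\delta_r=(\|\Pi\theta^r\|+e_r)/\beta_r$. Then

$$m_r=\nabla f(x_r,y_{r-1})+O(\beta_r\delta_r),\qquad\hat g^r=g(x_r)+O(\beta_r\delta_r),\qquad\beta_r\delta_r=O(\beta_r+e_r).\tag{14}$$

With sums over $1\le r\le N$, put

$$A=\sum\|\Delta_r\|^2,\quad B=\sum\beta_r\|m_r\|^2,\quad D=\sum\delta_r^2,\quad\mathcal R=\sum\big(\beta_r^2+e_r^2/\beta_r^2\big).$$

Bounded terms can be absorbed in $\mathcal R\ge\beta_1^2$.

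*Step 1: tracking.* For $r\ge1$ we have $\|v^{r+1}-v^r\|\le C(\beta_r+\|\Delta_r\|+e_r+e_{r+1})$. Divide the second inequality in (8) by $\beta_r$ and use $\beta_s/\beta_r\le\sqrt{1+r-s}$. Both sums in (8) are then bounded by convolutions with summable kernels, which are bounded operators on $\ell^2$. Hence $D\le C(A+\mathcal R)$.

*Step 2: descent.* Smoothness and (14) give

$$f(x_{r+1},y_r)-f(x_r,y_{r-1})\le-\beta_r\|m_r\|^2+\langle g(x_{r+1}),\Delta_r\rangle+C(\beta_r^2+e_r^2).$$

For $r\ge2$, test the projection defining $y_{r-1}$ at $y_r$:

$$\langle\hat g^{r-1}-\gamma_{r-2}y_{r-2},\Delta_r\rangle\le\langle\Delta_{r-1},\Delta_r\rangle/\rho.$$

The first vector on the left equals $g(x_{r+1})+O_\kappa(\beta_r+e_{r-1})$. Apply Young's inequality and sum. Since $f$ is bounded, $B\le CA+O_\kappa(\mathcal R)$.

*Step 3: damping.* The Jacobian $g'$ is Lipschitz, by Assumption 1 applied at $\lambda_i=0$ and at $\sigma_\lambda$ times each coordinate vector. Put

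$$\tilde\delta_r=\delta_r+\delta_{r+1},\qquad\chi_r=\langle\Delta_r,g'(x_r)m_r\rangle,\qquad Q_r=\|\Delta_r\|^2+\beta_r\|m_r\|^2+\tilde\delta_r^2.$$

By (14), $m_{r+1}-m_r=g'(x_r)^*\Delta_r+O(\beta_r\|m_r\|+\beta_r\tilde\delta_r)$, where $*$ denotes the adjoint. So

$$\|m_{r+1}\|^2-\|m_r\|^2\le2\chi_r+CQ_r.\tag{15}$$

Subtract two consecutive dual updates. Nonexpansiveness, (14) and $\gamma_{r-1}-\gamma_r=O_\kappa(\beta_r^2)$ give $\|\Delta_{r+1}\|\le\|\Delta_r-\rho\beta_rt_r\|$, where

$$t_r=\kappa\Delta_r+g'(x_r)m_r+O(\tilde\delta_r)+O_\kappa(\beta_r).$$

Square, and use $\kappa^2\beta_r\|\Delta_r\|^2\le\|\Delta_r\|^2+O_\kappa(\beta_r^2)$:

$$\frac{\|\Delta_{r+1}\|^2-\|\Delta_r\|^2}{\rho\beta_r}\le-2\kappa\|\Delta_r\|^2-2\chi_r+CQ_r+O_\kappa(\beta_r^2).\tag{16}$$

Add (15) and (16), so that $\chi_r$ cancels, and sum over $1\le r<N$. The increments of $1/\beta_r$ are bounded, so summation by parts shows that the left sides total at least $-C(1+A)$. With Steps 1 and 2,

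$$2\kappa A\le C(A+B+D)+O_\kappa(\mathcal R)\le C'A+O_\kappa(\mathcal R),$$

where $C'$ is independent of $\kappa$. For $\kappa\ge C'$ we obtain $A+B=O_\kappa(\mathcal R)$.

*Step 4: the gap.* The vector $\hat g^r-\gamma_{r-1}y_{r-1}-\Delta_r/\rho$ is normal to $Y$ at $y_r$, so adding it to $y_r$ and projecting returns $y_r$. Hence (7) and (14) give

$$\mathcal G(\theta^r,y_r)=O_\kappa\big(\|m_r\|+\|\Delta_r\|+\beta_r+e_r\big).$$

Thus $\sum\beta_r\mathcal G^2(\theta^r,y_r)=O_\kappa(\mathcal R)$. Take expectations, use $\mathbb E\mathcal R=O(\log N+N^2\nu^2)$, and divide by $N\beta_N$. For $K\ge N^2$ and $T\ge c_\gamma\log N$, one may take $\nu^2=O(N^{-2})$. ∎

### Proof of Proposition 1

Let $\hat p_r$ be the fraction of trajectories at iteration $r$ that play $a=1$, and let $\xi_r=p(\theta^r)-\hat p_r$. Its conditional variance is $p(\theta^r)(1-p(\theta^r))/K$. For $r\ge1$, (1) reads

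$$\begin{aligned}
\theta^{r+1}&=\theta^r+\beta_r(\lambda^{r-1}-1)(1-p(\theta^r))\hat p_r,\\
\lambda^r&=\mathcal P_{[0,2]}\big(\lambda^{r-1}+\rho[g(\theta^r)+\xi_r-\gamma_{r-1}\lambda^{r-1}]\big).
\end{aligned}$$

From the first line we use only the sign of the increment and $|\theta^{r+1}-\theta^r|\le\beta_r$. So it does not matter whether the two estimates share trajectories.

Let $N$ be large, $\delta=N^{-3/16}$ and $\ell=\lceil N^{1/8}\rceil$. Let $\mathcal E$ be the event that $|\xi_r|\le\delta$ for all $r\le N$. Hoeffding's inequality, $\Pr(|\xi_r|>\delta)\le2e^{-2K\delta^2}$, shows that $\Pr(\mathcal E^c)$ decays faster than any power of $N$.

*Step 1: the parameter stays bounded on $\mathcal E$.* Choose a constant $r_0\ge1$ such that $\delta+2\gamma_{r-1}\le0.1$ for $r\ge r_0$. If $r\ge r_0$ and $\theta^r\ge1$, then $g(\theta^r)<-0.2$, and so

$$\lambda^r\le\max\{0,\lambda^{r-1}-\rho/10\}.$$

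After $k=\lceil10/\rho\rceil$ consecutive such indices, $\lambda\le1$. From then on $\theta$ cannot increase until it has dropped below $1$. The case $\theta^r\le-1$ is symmetric. Hence $|\theta^r|\le M:=1+(r_0+k+1)b_2$ for all $r\le N$.

Put $H_r=|\lambda^r-1|+|g(\theta^r)|$. On $\mathcal E$, the first term of the gap is at least $p'(M)|\lambda^r-1|$. If $|\lambda^r-1|\le\frac12$, the second term equals $|g(\theta^r)|$. Otherwise $|g(\theta^r)|\le|\lambda^r-1|$. In both cases,

$$\mathcal G(\theta^r,\lambda^r)\ge cH_r\quad\text{on }\mathcal E.\tag{17}$$

*Step 2: $H_r$ and $H_{r+\ell}$ cannot both be small.* Fix $N/2\le r\le N-\ell$ and let $\mathcal A=\{H_r\le\delta\}$. For $r<s\le r+\ell$ we have $g(\theta^s)=g(\theta^r)+O(\ell/\sqrt N)$. So on $\mathcal A$, each such $\xi_s$ has conditional variance at least $1/(5K)$.

On $\mathcal A\cap\mathcal E$, each of these $\ell$ dual steps has size $O(\delta)$. Since $\ell\delta\to0$, the projection is inactive. Since also $\ell^2/\sqrt N=o(\delta)$,

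$$\lambda^{r+\ell}-1=Z+\rho\sum_{s=r+1}^{r+\ell}\xi_s+o(\delta),\qquad Z=\lambda^r-1+\rho\ell g(\theta^r).$$

Both $Z$ and $\mathcal A$ are determined by the first $r$ batches. By orthogonality of martingale differences,

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(Z+\rho\sum_{s=r+1}^{r+\ell}\xi_s\Big)^2\Big]\ge\frac{\rho^2\ell}{5K}\Pr(\mathcal A)\ge c\delta^2\Pr(\mathcal A).$$

The integrand is $O(\ell^2)$, so discarding $\mathcal E^c$ costs $o(\delta^2)$. Therefore

$$\mathbb EH_{r+\ell}^2\ge c\delta^2\Pr(\mathcal A)-o(\delta^2),\qquad\mathbb EH_r^2\ge\delta^2\big(1-\Pr(\mathcal A)\big).$$

Adding these gives $\mathbb EH_r^2+\mathbb EH_{r+\ell}^2\ge c\delta^2$, uniformly in $r$. Sum over $N/2\le r\le N-\ell$ and apply (17), again discarding $\mathcal E^c$. This yields

$$\frac1N\sum_{r=1}^N\mathbb E\,\mathcal G^2(\theta^r,\lambda^r)\ge c\delta^2=cN^{-3/8}.\qquad∎$$
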